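# Higher-order Alexandrov theorems and higher-order variational sets for proper efficiency in smooth vector optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider vector problems with $k\ge2$ objectives, $d\ge k$ variables, $C^r$ data and linearly independent gradients of the active constraints. We ask up to which order the variational sets are half-spaces with a common normal at almost every local Henig-properly efficient value. With $n=d-k+1$, the order two of Alexandrov's theorem can be raised if and only if $r>n+1$. In this range we find the sharp order of rectifiability of the efficient values. Taylor expansions, which determine the variational sets, obey a strictly smaller exponent given by a binomial sum. This exponent is proved to be exact on every $C^r$ piece of the front, and on the whole front if $n=1$. In general the best exponent lies less than $2/r$ below it. Neither convexity nor genericity is assumed.

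**Key words** Higher-order variational sets · Local Henig-proper efficiency · Marginal functions · Alexandrov's theorem · Higher-order rectifiability · Lagrange multipliers

**Mathematics Subject Classification** 49J52 · 90C29 · 90C31 · 26B05 · 14P10

## 1 Introduction

Higher-order conditions in vector optimization rest on higher-order approximations of sets and mappings. Khanh and Tuan (2008) replaced the graphical derivatives of Aubin and Frankowska (1990) by variational sets, which live in the objective space and so describe the efficient front itself. A calculus (Anh et al. 2011) and a sensitivity analysis (Anh and Khanh 2013) followed. Variational sets are always defined, but they may be empty or fill the space. Moreover, in Theorem 10 of Khanh and Tuan (2008) the multiplier changes from one point of the set to another. One would like to know up to which order these sets are half-spaces with a single normal.

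For generic data, sets of local Pareto optima are stratified (Wan 1978). For arbitrary smooth data the front is described by marginal functions
$$\varphi(v)=\min_{x\in B}\Phi(x,v),\qquad v\in D, \tag{1}$$
where $B\subseteq\mathbb R^n$ and $D\subseteq\mathbb R^p$ are compact boxes and $\Phi$ is $C^r$ near $B\times D$. For $r\ge 2$ such a function is semiconcave, hence twice differentiable almost everywhere (Alexandrov 1939). With arbitrary compact index sets, more smoothness of $\Phi$ brings nothing (Rockafellar 1982). That a finite $n$ restricts the regularity of $\varphi$, and that semialgebraic approximation can detect this, is an insight of Yomdin (1986); see also Yomdin and Comte (2004). Beyond order two one must distinguish rectifiability (Santilli 2019) from pointwise differentiability (Menne 2019). We know of no published sharp exponent for (1) in either sense.

For $r>n+1$ put
$$b_j=\prod_{i=0}^{j-1}\frac{n-i}{r-1-n+i},\qquad a=b_1+\dots+b_n,$$
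$$s_1=2+\frac{r-2}{1+(r-1)b_1},\qquad s_2=2+\frac{r-2}{1+ra},\qquad s_3=2+\frac{r-2}{n+1+2na}.$$
For integer $r$ one has $a=\binom{r-2}{n}^{-1}\sum_{i<n}\binom{r-2}{i}$. Always $2<s_3\le s_2<s_1$.

The first aim of this paper is to settle rectifiability. Off a null set, the graph of $\varphi$ is covered by countably many $C^s$ graphs if $s<s_1$. This can fail for every $s>s_1$, and for every $s>2$ if $r\le n+1$.

The second aim concerns Taylor expansions, which are what variational sets require. Expansions of each order $s<s_2$ exist at almost every point where $\varphi$ agrees with a given $C^r$ function, and this can fail for every $s>s_2$. Expansions of each order $s<s_3$ exist almost everywhere without further assumptions. We have $s_3=s_2$ for $n=1$, and always $s_2-s_3<2/r$ and $s_3-2>(s_2-2)/2$. For $n\ge2$ we do not decide where in $[s_3,s_2]$ the best unconditional exponent lies. The two notions of smoothness can be far apart: for $r=n+2$ the gain over Alexandrov's theorem is of order $1/n$ for rectifiability, but of order $2^{-n}$ for Taylor expansions.

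The proofs use the quantitative Sard theorem of Yomdin (1983), the Jacobian extensions of Boardman (1967) and the contact set argument of Jensen (1988). The counting of patterns in Section 3 is in the spirit of the bounds for lower envelopes in Sharir and Agarwal (1995). The examples develop the construction of Whitney (1935).

Section 2 reduces the computation of variational sets to the study of (1). Section 3 contains the results for marginal functions, the examples, and the consequences for vector problems.

For real $r$, $C^r$ means that the derivatives of order $\lfloor r\rfloor$ are continuous and locally Hölder with exponent $r-\lfloor r\rfloor$. A function $\varphi$ has an *expansion of order $s$* at $v_0$ if $\varphi-T=O(|v-v_0|^s)$ for some polynomial $T$. A polynomial which is $O(|v-v_0|^s)$ on a set of density one at $v_0$ is so on a whole neighborhood. Hence two functions with expansions of order $s$ share them almost everywhere on the set where they agree. We write $\lesssim$ for an inequality up to a constant independent of the small scales involved, and $\approx$ for a two-sided one. In the objective space, "null" and "almost every" refer to the Hausdorff measure $\mathcal H^{k-1}$.

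## 2 Higher-order variational sets and marginal functions

Let $S\subseteq\mathbb R^d$ be open and let $C\subseteq Y=\mathbb R^k$ be a closed pointed convex cone with nonempty interior. Put $p=k-1\ge1$ and $n=d-k+1\ge1$. The problem is
$$\text{(P)}\qquad \min f(x),\quad\text{s.t. } x\in S,\ G(x)\in-\mathbb R^l_+ .$$
We assume that $f$ and $G$ are $C^r$ and that the gradients of the active constraints are linearly independent at each point of the feasible set $A$. Set $F_+(x)=f(x)+C$ for $x\in A$, and $F_+(x)=\emptyset$ otherwise.

**Definition 1** *Let $x_0\in A$ and $y_0=f(x_0)$.*

(a) (Henig 1982) *The pair $(x_0,y_0)$ is local Henig-properly efficient if $(f(A\cap U)-y_0)\cap-H=\{0\}$ for a neighborhood $U$ of $x_0$ and a pointed convex cone $H$ with $C\setminus\{0\}\subseteq\operatorname{int}H$.*

(b) (Khanh and Tuan 2008) *The variational set of order $m$ is*
$$V^m(F_+,x_0,y_0,u_1,\dots,u_{m-1})=\limsup_{A\ni x\to x_0,\ t\to0^+}\frac{F_+(x)-y_0-tu_1-\dots-t^{m-1}u_{m-1}}{t^m}.$$

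**Definition 2** *A polynomial $L$ on $Y$ is a multiplier of order $s>1$ for $(x_0,y_0)$ if $L(y_0)=0$, the functional $\lambda=\nabla L(y_0)$ is positive on $C\setminus\{0\}$, and*

(a) *$L(f(x))\ge-O(|f(x)-y_0|^s)$ as $x\to x_0$ in $A$;*

(b) *for each neighborhood $U$ of $x_0$, $\operatorname{dist}(y,f(A\cap U))=O(|y-y_0|^s)$ as $y\to y_0$ with $L(y)=0$.*

**Proposition 1** *Let $L$ be a multiplier of order $s$ and let $m<s$. Then $V^m$ consists of the $u_m$ such that*
$$\liminf_{t\to0^+}t^{-m}L(y_0+tu_1+\dots+t^mu_m)\ge0. \tag{2}$$
*If $u_j\in\operatorname{bd}V^j$ for all $j<m$, then*
$$V^m(F_+,x_0,y_0,u_1,\dots,u_{m-1})=\{u\in Y\mid\langle\lambda,u\rangle+c_m\ge0\}, \tag{3}$$
*where $c_m$ is the coefficient of $t^m$ in $L(y_0+tu_1+\dots+t^{m-1}u_{m-1})$.*

*Proof* Let $y=f(x)+c$ with $c\in C$, $x\to x_0$ and $y\to y_0$. Then $L(y)-L(f(x))\gtrsim|c|$, so Definition 2(a) gives $L(y)\ge-O(|y-y_0|^s)$. Thus every point of $V^m$ satisfies (2).

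Conversely, assume (2) and fix $c\in\operatorname{int}C$. Write $y_0+\dots+t^mu_m=y(t)+\beta(t)c$ with $L(y(t))=0$, $y(t)-y_0=O(t)$ and $\beta(t)\ge-o(t^m)$. Applying Definition 2(b) to $y(t)$ with shrinking $U$ gives $u_m\in V^m$. Formula (3) follows from (2) by induction on $m$. □

Choose linear coordinates $y=(v,t)\in\mathbb R^p\times\mathbb R$ such that $(0,1)\in\operatorname{int}C$ and $t>0$ on $C\setminus\{0\}$.

**Proposition 2** *Let $r>n+1$. There are a null set $N\subseteq Y$ and countably many functions $\varphi_i:D_i\to\mathbb R$ of the form (1) such that, for each local Henig-properly efficient pair with $y_0=(v_0,t_0)\notin N$:*

(a) *$v_0\in\operatorname{int}D_i$ and $t_0=\varphi_i(v_0)$ for some $i$;*

(b) *if all such $\varphi_i$ have a common expansion of order $s>1$ at $v_0$, then the pair has a multiplier of order $s$.*

*Proof* The faces of $A$, defined by the active index sets, are $C^r$ manifolds. Let $N$ consist of the values at points where $f$, restricted to the face, has rank at most $k-2$. By Federer (1969, 3.4.3), $N$ has zero Hausdorff measure in dimension $k-2+(n+1)/\lfloor r\rfloor\le k-1$.

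At $x_0$ the range of the restricted differential misses $\operatorname{int}H$. So, for $y_0\notin N$, it is a hyperplane $\ker\lambda$ with $\lambda>0$ on $\operatorname{int}H$. Hence $v\circ f$ and the active constraints can be completed to a $C^r$ chart. In it, $A$ is a product of half-lines and lines, and $f(x,v)=(v,\Phi(x,v))$ with $x\in\mathbb R^n$.

Countably many such charts suffice. The rational boxes $B\times D\subseteq A$ in them contain a base of relative neighborhoods of $x_0$. Let the $\varphi_i$ be their marginal functions. Efficiency gives (a) for all small such neighborhoods. If $T$ is the common polynomial, then $\nabla T(v_0)=\Phi_v$ at the given point. Thus $L=t-T(v)$ has a gradient positively proportional to $\lambda$, and it satisfies Definition 2. □

## 3 Higher-order differentiability almost everywhere

Until Section 3.4 we study (1), with $x\in\mathbb R^n$ and unit cubes $B$ and $D$. Unless otherwise stated, $r>n+1$.

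A *contact point* is a point $w=(x,v)\in B\times\operatorname{int}D$ with $\Phi(w)=\varphi(v)$. Here $x$ lies in the relative interior of a face of $B$. In Section 3.1 and in Lemmas 4 and 5 we treat the faces separately, and compose $\Phi$ with the orthogonal projection onto the affine hull of the face. Then $\Phi-\varphi$ has a local minimum at $w$ in $\mathbb R^{n+p}$, and $\Phi_x(w)=0$.

A semialgebraic set or function is called *tame* if the number of variables and the number and degrees of the defining polynomials are bounded in terms of $n,p,r$. The coefficients are arbitrary. Tameness is preserved by first-order definitions and by semialgebraic choice, and a tame function is $C^3$ off a nowhere dense tame set. We use the following facts.

**Proposition 3** (Yomdin and Comte 2004, Chapters 3–5) *Let $W$ be a tame subset of a cube of bounded size, and $K\ge1$.*

(a) *$W$ has $O(1)$ components. Two points of one component are joined in $W$ by a semialgebraic path of length $O(1)$.*

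(b) *If $\dim W\le i$, then $\mathcal H^i(W)=O(1)$.*

(c) *$W$ is covered by $O(\sum_iK^i\mathsf v_i)$ cubes of side $1/K$, where $\mathsf v_i$ is the supremum of the volumes of the orthogonal projections of $W$ on $i$-planes.*

In particular, the boundary of a tame subset of $[0,1]^p$ meets $O(K^{p-1})$ grid cubes of side $1/K$. The next lemma is a form of Yomdin's quantitative Sard theorem.

**Lemma 1** *Let $\mathcal M$ be a tame $C^1$ manifold and $\pi$ an orthogonal projection. Let $W$ be the set of points of $\mathcal M$, in a cube of bounded size, at which the $(m+1)$th largest singular value of $\pi$ on the tangent space is at most $1/K$. Then $\pi(W)$ is covered by $O(K^m)$ cubes of side $1/K$.*

*Proof* Let $i>m$. Over a projection of $\pi(W)$ on an $i$-plane choose a tame section in $W$. Its $\mathcal H^i$-measure is $O(1)$, and the Jacobian of the projection on it is at most $K^{m-i}$. So $\mathsf v_i\lesssim K^{m-i}$, and Proposition 3(c) applies. □

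**Lemma 2** *Let $u$ be concave on a dyadic cube $J\subseteq\mathbb R^p$ of side $\Delta$, with $|u|\lesssim\kappa\Delta^2$. Let $\beta$ be small and $\delta\le\beta^2\Delta$. For all dyadic subcubes $I$ of side $\delta$, apart from a proportion $O(\beta)$, the function $u$ is within $\beta^{-3}\kappa\delta^2$ of an affine function on the tripled cube $3I\subseteq J$.*

*Proof* Let a bar denote the mean over balls of radius $6\sqrt p\,\delta$. If the affine function $l$ supports $u$ at $v\in I$, then $l-u$ is convex and nonnegative. Hence $\sup_{3I}(l-u)\lesssim u(v)-\bar u(v)$. Take a cutoff $\chi$ which vanishes within distance $\beta\Delta$ of $\operatorname{bd}J$ and equals $1$ beyond distance $2\beta\Delta$. Then
$$\int\chi(u-\bar u)=\int u(\chi-\bar\chi)\lesssim\beta^{-2}\kappa\delta^2\Delta^p,$$
and Chebyshev's inequality concludes the proof. □

### 3.1 Rectifiability

We first show that critical points can almost always be continued in $v$ to high order.

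**Lemma 3** *Let $q\ge1$ and let $\Xi$ be a vector-valued $C^{n+q-1}$ map on an open subset of $\mathbb R^n\times\mathbb R^p$. For almost every $v$ and every zero $w=(x,v)$ of $\Xi$, there is a polynomial map $\gamma$ of degree at most $q$ with $\gamma(v)=x$ and $\Xi(\gamma(v'),v')=o(|v'-v|^q)$.*

*Proof* For a nonempty set $I$ of components, the points where $\Xi_I=0$ and $D\Xi_I$ is onto form a $C^n$ manifold of dimension at most $n+p-1$. By Sard's theorem, almost every $v$ is a regular value of the projections of all these manifolds. For such $v$, choose $I$ so that the rows of $D\Xi_I(w)$ form a basis of the row space of $D\Xi(w)$. Then $\ker D\Xi(w)$ projects onto $\mathbb R^p$, and $D_x\Xi_I(w)$ is onto. This proves the case $q=1$.

For $q\ge2$, adjoin to $\Xi$ all minors of $D\Xi$ of size $|I|+1$. The finitely many maps obtained in this way are $C^{n+q-2}$. By induction there is $\gamma$ along which $\Xi$ and these minors are $o(|v'-v|^{q-1})$. Adding a homogeneous term of degree $q$ to $\gamma$ preserves this, and can be done so that the $q$-jet of $\Xi_I$ along $\gamma$ vanishes.

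By Cramer's rule, each row of $D\Xi$ near $w$ is a bounded combination of the rows of $D\Xi_I$, up to an error bounded by a multiple of the minors. So the derivative of $\Xi$ along $\gamma$ is $o(|v'-v|^{q-1})$. □

**Theorem 1** *Let $r>n+1$ and $2<s<s_1$. There are countably many $\psi_i\in C^s(\mathbb R^p)$ such that the sets $\{\varphi=\psi_i\}$ cover almost all of $D$. Moreover, for each $\psi\in C^s$ one has $\varphi-\psi\le O(|v-v_0|^s)$ at almost every $v_0\in\{\varphi=\psi\}$.*

*Proof* *Step 1: majorants.* Put $q=\lfloor r\rfloor-n$. An *element* is a pair $(v,\gamma)$ such that $\gamma$ is a polynomial map of degree at most $q$, $(\gamma(v),v)$ is a contact point, and $\Phi_x(\gamma(\cdot),\cdot)$ has zero $q$-jet at $v$. Its *majorant* $g=\Phi(\gamma(\cdot),\cdot)$ satisfies $g\ge\varphi$ near the base point $v$, with equality at $v$. By Lemma 3, almost every $v$ is a base point.

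At a contact point, either all derivatives of $\Phi_x$ of order at most $r-1$ vanish, or one of them vanishes and has a nonzero gradient. It therefore suffices to treat a compact set of elements of one of two types.

- *Flat type:* all these derivatives vanish, and $\gamma$ is constant.
- *Thin type:* the contact points lie in a compact subset of a $C^1$ hypersurface.

The majorants are bounded in $C^r$. Let $E$ be the set of base points. We shall prove that, for almost every $v\in E$ and each majorant $g$ based at $v$,
$$g(v')-\varphi(v')=O(|v'-v|^s),\qquad v'\in E. \tag{4}$$

Fix $\alpha\in(s-2,s_1-2)$. The inequality $\alpha<s_1-2$ is equivalent to
$$\theta:=1-\frac{n(1+\alpha)}{r-1}-\frac{\alpha}{r-2}>0. \tag{5}$$
Let $K$ be a large power of $2$ and $\Delta_0$ a small power of $1/K$. Put $\kappa=\Delta_0^\alpha$, $\varepsilon=\kappa^{1/(r-2)}$ and $\rho=(\kappa\Delta_0)^{1/(r-1)}$. Then $\Delta_0\le\rho\le\varepsilon$, and (5) gives $\rho^q\le\rho^{r-1-n}\le\kappa$.

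*Step 2: packets.* A *packet* over a cube $J$ of side $\Delta$ is a set of elements based in $J$ whose majorants differ by $O(\kappa\Delta^2)$ on $J$. As each majorant touches $\varphi$ in $J$, it is enough that their gradients differ by $O(\kappa\Delta)$.

Let $Q\subseteq\mathbb R^n$ be a dyadic cube of side $\sigma$. For the flat type take $\Delta\le\varepsilon$ and $\sigma\approx(\kappa\Delta)^{1/(r-1)}$. If $Q\times J$ contains one of the contact points, then $\Phi_{xv}=O(\sigma^{r-2})$ on it. So the elements with contact point in $Q\times J$ form one packet.

For the thin type take $\Delta_0\le\Delta\le\rho$ and $\sigma\approx\rho$. We claim that these elements form $O(1)$ packets. Let $P$ be the Taylor polynomial of $\Phi$ of degree $\lfloor r\rfloor$ at the center $(x_Q,v_J)$. On $J$ the maps $\gamma$ in question satisfy
$$|P_x(\gamma(\cdot),\cdot)|\lesssim\Delta^{q+1}+\sigma^{r-1},\qquad|\nabla[P_x(\gamma(\cdot),\cdot)]|\lesssim\Delta^q+\sigma^{r-2}.$$
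Use $(\gamma(v_J)-x_Q)/\sigma$ and the other Taylor coefficients of $\gamma$ at $v_J$ as bounded coordinates. The two inequalities define a tame set. Along a path $\gamma_t$ given by Proposition 3(a), we have $\int|\partial_t\gamma_t|\,dt\lesssim\sigma$ and $\int|\nabla\partial_t\gamma_t|\,dt\lesssim1$ on $J$.

Now differentiate $\partial_tP(\gamma_t,\cdot)=P_x(\gamma_t,\cdot)\,\partial_t\gamma_t$ in $v$ and integrate in $t$. Since $\nabla(\Phi-P)=O(\sigma^{r-1})$, the gradients of the majorants from one component differ by $O(\sigma\Delta^q+\sigma^{r-1})=O(\kappa\Delta)$. This proves the claim.

*Step 3: subdivision.* Start with a power $\Delta$ of $1/K$, with $\Delta\approx\varepsilon$ for the flat type and $\Delta\approx\rho$ for the thin type. There are $O(\varepsilon^{-n-p})$ and $O(\rho^{1-n-p})$ packets, respectively. Divide each $J$ into $K^p$ children. The *pattern* of a packet is the set of children which contain its base points.

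Let $g$ and $\tilde g$ be majorants from two packets with the same pattern. By continuity, $|g-\tilde g|\lesssim\kappa\Delta^2$ somewhere in each child of the pattern. The same holds for the Taylor polynomial of $g-\tilde g$, because $\Delta^r\le\kappa\Delta^2$. Suppose the pattern has more than $c_0K^{p-1}$ children, with $c_0=c_0(p,r)$ large. Then the corresponding sublevel set of the modulus of this polynomial contains a whole child. By the equivalence of norms on polynomials,
$$|g-\tilde g|\lesssim\kappa\Delta^2,\qquad|\nabla^2(g-\tilde g)|\lesssim\kappa\quad\text{on }J, \tag{6}$$
with constants depending on $K$.

Merge all packets with the same large pattern into one *cluster* over $J$, and put it aside. There are at most $2^{K^p}$ clusters over $J$. Split the other packets according to the children, and then according to Step 2. Repeat until $\Delta=\Delta_0$.

Apart from the refinement of the cubes $Q$, each round multiplies the number of packets by $O(K^{p-1})$, with a constant independent of $K$. Hence, for large $K$, the final cubes which still carry a packet have total measure
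$$\lesssim\Delta_0^{-\theta/2}\rho^{-n}\Delta_0/\varepsilon=\Delta_0^{\theta/2}.$$
Each $v$ lies under $O(\log(1/\Delta_0))$ clusters.

*Step 4: conclusion.* Put $\beta=\Delta_0^c$ with $c>0$ small. Take $\delta\approx\beta^2\Delta_0$ as in Lemma 2, and $h=\beta\delta$. For a cluster with a fixed majorant $\tilde g$, (6) shows that $\inf g-\tilde g-c_1\kappa|v-v_J|^2$ is concave for a suitable $c_1$. It is supported at each base point by the tangent plane of the corresponding function $g-\tilde g-c_1\kappa|v-v_J|^2$.

By Lemma 2, for all but a proportion $O(\beta)$ of the cubes $I$ of side $\delta$, the majorants of the cluster based in $I$ are within $\omega\approx\beta^{-3}\kappa\delta^2$ of one polynomial on $I$. Discard the exceptional cubes and those which still carry a packet. In each remaining $I$, discard the $h$-neighborhoods of $\operatorname{bd}I$ and of the sets $\operatorname{bd}\{|P-\tilde P|\le2\omega\}$, where $P,\tilde P$ run over the polynomials of the clusters. The discarded measure is at most a positive power of $\Delta_0$.

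Let $v\in E$ be a remaining point, and $v'\in E$ with $|v'-v|<h$. The difference of two majorants $g,g'$ based at $v,v'$ vanishes somewhere on $[v,v']$. Their polynomials differ by at most $2\omega$ there, hence on the whole segment. So $0\le g(v')-\varphi(v')\le4\omega\le h^s$ if $c$ is small. The Borel–Cantelli lemma gives (4).

To construct the $\psi_i$, we may increase $s$ to a noninteger. Split almost all of $E$ into countably many sets on which (4) and the density of $E$ are uniform. For $v,v'$ in one of them, the Taylor polynomials of degree $\lfloor s\rfloor$ of the majorants differ by $O(|v-v'|^s)$ on half of the ball $B(v,2|v-v'|)$, hence on all of it. Whitney's extension theorem now provides $\psi_i$.

Finally, at almost every density point $v_0$ of $E\cap\{\varphi=\psi\}$, (4) gives $g-\psi=O(|v-v_0|^s)$. Since $\varphi\le g$, the last assertion follows. □

### 3.2 Taylor expansions

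It remains to bound $\varphi-\psi$ from below. Fix $s>2$ and $\psi\in C^2$. For small $\kappa$ put
$$h=\kappa^{1/(s-2)},\qquad\varepsilon=\kappa^{1/(r-2)},\qquad\ell(\sigma)=(\sigma^r/\kappa)^{1/2}.$$
Let $\pi_v$ be the orthogonal projection on $\{0\}\times\mathbb R^p$, let $c_2=12\cdot4^{s+1}$, and let $\Lambda$ be a large constant. A *test point of level $\kappa$* is a contact point at which $\Theta=\Phi-\psi$ satisfies, for some unit vector $\zeta\in\{0\}\times\mathbb R^p$,
$$\Theta_x=0,\qquad|\Theta_v|\le c_2\kappa h,\qquad M:=\nabla^2\Theta+c_2\kappa\pi_v\succeq\kappa(\pi_v+\Lambda\zeta\zeta^{\mathsf T}). \tag{7}$$

**Lemma 4** *The following holds at almost every $v_0\in\{\varphi=\psi\}$ where the estimate $\psi-\varphi\le O(|v-v_0|^s)$ fails. There are arbitrarily small dyadic $\kappa$, with dyadic $t\le h$ and test points $(x,v)$ of level $\kappa$, such that*
$$|v-v_0|\le4t,\qquad\varphi(v)-\psi(v)\le-\kappa t^2/4. \tag{8}$$

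*Proof* The function $u=\varphi-\psi$ is semiconcave. Let $v_0$ be a density point of $\{u=0\}$ at which $u$ is twice differentiable. Then $m(t)=\max_{|v-v_0|\le t}(-u)$ is $o(t^2)$.

There are arbitrarily small dyadic $t'$ with $m(t')\ge t'^s$. Let $t$ maximize $m(t)/t^{s+1}$ over the dyadic numbers between $t'$ and a fixed radius. Then $m(t)\ge t^s$, and $t\to0$ as $t'\to0$. So eventually $m(4t)\le4^{s+1}m(t)$. Choose $\kappa$ with $\kappa/2<m(t)/t^2\le\kappa$. Then $t\le h$.

Let $v_1$ attain $m(t)$. For $|z-v_1|\le2^{-s-2}t$, minimize $u+4^{s+1}\kappa|\cdot-z|^2$ over $|v-v_0|\le4t$. This function is positive on the boundary and at most $-\kappa t^2/4$ at $v_1$. So the minimizers are interior and satisfy (8). They form a compact set of measure $o(t^p)$.

On this set $z=v+\nabla u(v)/(2\cdot4^{s+1}\kappa)$ is a Lipschitz function of $v$, since $u$ is touched by paraboloids from both sides. Its image has measure $\gtrsim t^p$. By the area formula, for small $t$ the set contains a point of twice differentiability at which $\nabla^2u$ has an eigenvalue at least $\Lambda\kappa$. There $\nabla^2u\succeq-2\cdot4^{s+1}\kappa I$ and $|\nabla u|\le c_2\kappa t$. At a contact point over $v$ the function $\Theta-u$ has a local minimum, which gives (7). □

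A *$(\sigma,\Delta)$-box* is a product of a cube of side $\sigma$ in $\mathbb R^n$ and a cube of side $\Delta$ in $\mathbb R^p$. For a set $W$, let $\mu(\sigma,\Delta)$ be $\Delta^p$ times the least number of such boxes covering $W$. We consider the bound
$$\mu(\sigma,\ell(\sigma))\lesssim\varepsilon^{-1-b}\sigma^{-n}\ell(\sigma)\quad\text{at }\sigma=\varepsilon^{1+z}. \tag{9}$$

**Lemma 5** *Let $e_1,\dots,e_n>0$ and $0\le z\le2e_1$. Define $\theta_1,\dots,\theta_n$ by*
$$\theta_1=(r-2)e_1-n-(n-1)\max\{z,e_1\},\qquad\theta_2=(r-2n)e_1+(r-n)e_2-n,$$
$$\theta_{j+1}=\theta_j+(r-1-n+j)e_{j+1}-(n-j)e_j\qquad(j\ge2).$$
*Assume that $b<\min_j\theta_j$, that $1+r\sum e_j\le(r-2)/(s-2)$, and that $\psi\in C^{2+\alpha}$ with $\alpha\le r-2$ and $\ell(\varepsilon^{1+z})^\alpha\le\kappa$. Let $\Lambda$ be large enough and let $W$ be a set of test points of level $\kappa$ satisfying (9). Then the $4h$-neighborhood of $\pi_vW$ in $\mathbb R^p$ has measure $O(\kappa^c)$ for some $c>0$.*

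*Proof* Consider a $(\sigma,\Delta)$-box with $\sigma\le\varepsilon^{1+z}$ and $h\le\Delta\le\ell(\sigma)\le\sigma$. Let $P$ be the difference of the Taylor polynomials of $\Phi$ and $\psi$ at its center, taken as the origin. Let $\mathcal M$ be the tame manifold parametrized by
$$\Big(\frac x\sigma,\ \frac v\Delta,\ \frac{P_x}{\sigma^{r-1}},\ \frac{P_v}{\sigma^{r-1}+\kappa\Delta}\Big).$$
By (7), the test points lift to a bounded part of $\mathcal M$. Suppose that $\dot w=(\dot x,\dot v)$ lifts to a tangent vector of norm at most $1$ at such a point. Then
$$|\dot w|\lesssim\sigma,\qquad M\dot w=O(\sigma^{r-1})+(0,O(\kappa\Delta)). \tag{10}$$
We deduce two rules, with constants independent of $K$ and $\Lambda$.

*Rule 1.* Let $R\ge1$, and suppose that no $M$ has an eigenvalue strictly between $\sigma^{r-2}/R^2$ and $\sigma^{r-2}R^2$. If $\Delta\ge\ell(\sigma)/R$ and $\Lambda\ge K^2$, then $\mu(\sigma,\Delta/K)\lesssim K^{-1}\mu(\sigma,\Delta)$.

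Indeed, by (7), $\zeta$ lies in the range of $M$ and $\langle M^{-1}\zeta,\zeta\rangle\le1/(\Lambda\kappa)$. Diagonalizing $M$, we see that $\xi=(M+\sigma^{r-2}I)^{-1}\zeta$ satisfies
$$|\xi|^2\le\frac1{\Lambda\kappa\sigma^{r-2}R^2},\qquad\kappa|\pi_v\xi|^2\le\langle M\xi,\xi\rangle\le\frac1{\Lambda\kappa}.$$
So (10) gives $|\langle\zeta,\dot w\rangle|\lesssim\sigma^{r-1}|\xi|+\kappa\Delta|\pi_v\xi|\lesssim\Delta/K$. Apply Lemma 1 to the projection on $v/\Delta$, with $m=p-1$.

*Rule 2.* If each $M$ has at least $p+i$ eigenvalues not smaller than $K^2\sigma^{r-2}$, then $\mu(\sigma/K,\Delta)\lesssim K^{n-i}\mu(\sigma,\Delta)$.

Indeed, let $\zeta'$ be a unit vector in the span of the corresponding eigenvectors, and let $\xi=M^{-1}\zeta'$ be taken in this span. Both $|\xi|$ and $\kappa|\pi_v\xi|^2$ are at most $K^{-2}\sigma^{2-r}$. By (10), $|\langle\zeta',\dot w\rangle|\lesssim\sigma/K$. So $\dot x/\sigma$ lies within $O(1/K)$ of a subspace of dimension at most $n-i$, and Lemma 1 applies.

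Now let $\lambda_i$ be the $(p+i)$th largest eigenvalue of $M$, and put $\sigma_i=\varepsilon^{1+2(e_1+\dots+e_i)}$. By (7), $\lambda_0\ge\kappa=\sigma_0^{r-2}$. Split $W$ according to the first $j$ with $\lambda_j<\sigma_j^{r-2}$. If there is none, put $j=n+1$ and $e_{n+1}=0$.

For the $j$th part, start from (9) and move along $\Delta=\ell(\sigma)$. Each round uses Rule 1 with $R=1$ and ratio $K^{r/2}$, and then Rule 2 with ratio $K$. For $i<j$, Rule 2 with index $i$ becomes available a bounded number of rounds after $\sigma$ passes $\sigma_i$.

If $j\ge2$, stop at $\sigma=\sigma_{j-1}\varepsilon^{e_j}$. Rule 1 then applies with $R=\varepsilon^{-(r-2)e_j/2}$, down to
$$\Delta=\ell(\sigma)/R=\varepsilon^{1+r(e_1+\dots+e_{j-1})+(r-1)e_j}\ge h.$$
There are $O(\log(1/\varepsilon)/\log K)$ rounds. Their constants contribute a factor $\varepsilon^{-\eta}$, where $\eta$ is arbitrarily small for large $K$ and $\Lambda$. We obtain
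$$\mu(\sigma,\Delta)\lesssim\frac{\varepsilon^{-1-b-\eta}\Delta}{\sigma_1\cdots\sigma_{j-1}\,\sigma^{n-j+1}}=\varepsilon^{\theta_j-b-\eta},$$
with $\theta_{n+1}=\theta_n$. The equality is checked for $j=2$ and then by comparing consecutive $j$.

If $j=1$, stop at $\sigma=\varepsilon^{1+z'}$ with $z'=\max\{z,e_1\}$, and use $R=\varepsilon^{-(r-2)(2e_1-z')/2}$. This leads to $\Delta=\varepsilon^{1+z'+(r-2)e_1}\ge h$ and $\mu\lesssim\varepsilon^{\theta_1-b-\eta}$. In each case $\mu$ bounds the required measure up to a constant. □

When $\psi$ is less smooth than $\Phi$, the scales above $\varepsilon^{1+z}$ are handled by the minimality in (1).

**Lemma 6** *Let $\psi\in C^{2+\alpha}$ with $s-2<\alpha<r-2$, define $z>0$ by $\ell(\varepsilon^{1+z})^\alpha=\kappa$, and let $b>0$. There is $c>0$ such that, for small $\kappa$, some set $W$ of contact points satisfies (9) and has the following property. For each $t\le h$, the points $v_0\in\{\varphi=\psi\}$ for which (8) holds with a contact point outside $W$ have measure $O(\kappa^c)$.*

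*Proof* Put $\beta=\varepsilon^\eta$ with $\eta$ small, and $\kappa'=\beta^6\kappa$. We subdivide dyadic $(\sigma,\Delta)$-boxes $Q\times J\subseteq B\times D$ with $\sigma^r\approx\kappa'\Delta^2$, starting at $\Delta\approx\kappa'^{1/(r-2)}$. For a box, let $P$ be the Taylor polynomial of $\Phi$ at its center, and put
$$\varphi_Q=\min_{x\in Q}\Phi(x,\cdot),\qquad\Pi_Q=\min_{x\in Q}P(x,\cdot).$$
Then $\Pi_Q$ is tame and $\varphi_Q-\Pi_Q=O(\sigma^r)$.

Divide $J$ into $K^p$ children. The pattern of $Q$ consists of the children in which $\varphi_Q=\varphi$ somewhere. For each pattern choose one cube $Q'$ having it, and put $\Pi=\Pi_{Q'}$. If $Q$ has this pattern, the set $\{|\Pi_Q-\Pi|\le c_3\sigma^r\}$ meets every child in it, for a suitable constant $c_3$. Mark the children which meet the boundary of this set or the singular set of $\Pi$. There are $O(K^{p-1})$ of them.

Let $v$ lie in an unmarked child of the pattern, and let $x$ minimize $\Phi(\cdot,v)$ on $Q$. Restrict $\Theta=P-\Pi$ to the open face of $Q$ containing $x$. At $(x,v)$ we have $\Theta=O(\sigma^r)$ and $\Theta_x=O(\sigma^{r-1})$.

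Apply Lemma 1 with $m=p-1$ to the manifold $(x/\sigma,v/\Delta,\Theta/\sigma^r)$, and mark $O(K^{p-1})$ more children. Over the others, each $\dot v$ with $|\dot v|=\Delta$ has a lift $\dot w$ with $|\dot x|\le K\sigma$ and $|\langle\nabla\Theta,\dot w\rangle|\le K\sigma^r$. Hence $\Theta_v=O(K\sigma^r/\Delta)$ at the minimizers.

Apply Lemma 1 again, to $(x/\sigma,v/\Delta,\Theta_x/\sigma^{r-1},\Delta\Theta_v/(K\sigma^r))$. After $O(K^{p-1})$ further markings, each such $\dot v$ has a lift with $|\dot x|\le K\sigma$ and $\langle\nabla^2\Theta\,\dot w,\dot w\rangle=O(K^2\sigma^r)$. The same bound holds for $\Phi-\Pi$. Thus, along each line in an unmarked child of the pattern, $\varphi_Q-\Pi$ is touched from above at each point by a function with second derivative $O(K^2\kappa')$. So it is semiconcave there with such a constant.

For each child and each pattern containing it, let $u$ be the minimum of those $\varphi_Q$ with this pattern for which the child is unmarked. Then $u\ge\varphi$, with equality at the contact points of these boxes. Moreover, $u-\Pi$ is $O(\kappa'\Delta^2)$ and is semiconcave with constant $O(K^2\kappa')$. Put these contact points aside. Continue with the marked children, refining $Q$, until $\sigma\approx\varepsilon^{1+z}$.

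Let $W$ consist of the contact points never put aside. Apart from the refinement of $Q$, each round multiplies the number of boxes by $O(K^{p-1})$, with a constant independent of $K$. So (9) holds for large $K$ and small $\eta$.

Each $v$ lies in the domain of $O(\log(1/\kappa))$ functions $u$. Apply Lemma 2 to them, after subtracting $\Pi$ and a quadratic, with $\delta\approx t/\beta$. Since $\alpha>s-2$, for small $\eta$ we have $\delta\le\beta^2\Delta$ and $\delta^{2+\alpha}=o(\kappa t^2)$. Hence, on all but a proportion $O(\beta)$ of the cubes $I$ of side $\delta$, the function $u-\psi$ is within $o(\kappa t^2)$ of a tame function $\omega$.

The set $\{\omega\le-\kappa t^2/8\}$ contains the points of $I$ where $u-\psi\le-\kappa t^2/4$, and no point of $\{\varphi=\psi\}$. So a point $v_0$ as in the statement lies in an exceptional cube, or within $4t$ of $\operatorname{bd}I$ or of the boundary of this set. These points have measure $O(\beta\log(1/\kappa))$. □

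**Theorem 2** *Let $r>n+1$.*

(a) *If $\psi\in C^r$ and $s<s_2$, then $\varphi-\psi=O(|v-v_0|^s)$ at almost every $v_0\in\{\varphi=\psi\}$.*

(b) *If $s<s_3$, then $\varphi$ has an expansion of order $s$ almost everywhere in $D$.*

*Proof* We may assume $s>2$. The bounds from above are contained in Theorem 1. Observe that the choice $e_j=Nb_j$ gives $\theta_j=(N-1)n$ for all $j$, provided $z\le e_1$.

(a) Take $\alpha=r-2$ and $z=b=0$, so that (9) is trivial. Take $e_j=Nb_j$ with $N>1$ and $1+rNa\le(r-2)/(s-2)$. By Lemma 5 and the Borel–Cantelli lemma, almost every $v_0$ is within $4h$ of the projection of a test point of level $\kappa$ for only finitely many dyadic $\kappa$. Lemma 4 gives the bound from below.

(b) By Theorem 1 it suffices to work on $\{\varphi=\psi\}$ with $\psi\in C^{2+\alpha}$, where $\alpha$ is slightly less than $s_1-2$. Let $z$ be as in Lemma 6. As $\alpha\to s_1-2$, it tends to $z_*=2(r-1)b_1/r$.

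The bound (9) holds trivially with $b=rz/2$. So the argument of (a), with $N$ large, gives $\psi-\varphi\le O(|v-v_0|^{s_0})$ almost everywhere on $\{\varphi=\psi\}$ for some $s_0>2$. At such points (8) forces $t\ge\kappa^{2/(s_0-2)}$ for small $\kappa$. Thus only $O(\log(1/\kappa))$ dyadic values of $t$ can occur.

Now put
$$e_1=\frac{r+n-1}{r}\,b_1,\qquad e_j=\frac{2n}{r}\,b_j\quad(j\ge2).$$
Then $e_1<z_*<2e_1$. Using $(r-1-n)b_1=n$, we find that all $\theta_j$ vanish at $z=z_*$ and that $1+r\sum e_j=n+1+2na$.

Each $\theta_j$ is strictly increasing in $e_j$ and does not depend on $e_{j+1},\dots,e_n$. Small successive increases of $e_1,\dots,e_n$ therefore make all $\theta_j$ positive while keeping $1+r\sum e_j<(r-2)/(s-2)$. The positivity persists for $\alpha$ close to $s_1-2$.

Choose $0<b<\min\theta_j$ and take $W$ from Lemma 6. Lemma 5 deals with the test points in $W$, and Lemma 6 with the others. The exceptional measures are summable over dyadic $\kappa$ and the admissible $t$, so Lemma 4 completes the proof. □

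### 3.3 Sharpness

It suffices to construct examples with $p=1$ and to let them depend on the first coordinate of $v$ only. We begin with a building block.

Fix a large integer $K$ and put $\nu=n\log K/\log(2K)$. For small $\kappa$ take $\varepsilon\approx\kappa^{1/(r-2)}$ with $1/\varepsilon\in\mathbb N$. Let $\Gamma$ be smooth and $\varepsilon$-periodic, with $|\Gamma^{(i)}|\lesssim\kappa\varepsilon^{2-i}$. We require $\Gamma\ge\kappa\operatorname{dist}(\cdot,\varepsilon\mathbb Z)^2$, with equality where the distance is at most $\varepsilon/4$.

Put $\sigma_j=(2K)^{-j}$. Let $l$ be the last index with $\sigma_l^{r-1-\nu}\ge\kappa\varepsilon$, and set $\rho=\sigma_l$ and $\tau=\varepsilon K^{-nl}=\varepsilon\rho^\nu$. Then
$$\kappa\tau\approx\rho^{r-1},\qquad\frac\tau\rho\approx\kappa^{\nu/(r-1-\nu)},\qquad\tau\approx\varepsilon^{1+(r-1)\nu/(r-1-\nu)}. \tag{11}$$

Start with $Q=[0,1]^n$ and $t_Q=0$. Divide each cube $Q'$ of generation $j-1$ into $K^n$ equal cells. Their concentric halves $Q$, of side $\sigma_j$, are the children of $Q'$. Give them the labels $t_Q=t_{Q'}+i\varepsilon K^{-nj}$, $0\le i<K^n$. The labels of generation $l$ run through $\tau\mathbb Z$ modulo $\varepsilon$.

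Let $\chi_Q(x)\in[0,1]$ be a cutoff which equals $1$ on $Q$ and is supported inside its cell. Let $\omega_Q\equiv1$ if $\sigma_j\ge\varepsilon/8$. Otherwise let $\omega_Q(v)\in[0,1]$ equal $1$ where $d_Q:=\operatorname{dist}(v-t_Q,\varepsilon\mathbb Z)\le\sigma_j$, and $0$ where $d_Q\ge2\sigma_j$.

On a cube of generation $l$ use rescaled coordinates $(x',z)\in\mathbb R^{n-1}\times\mathbb R$ in which its concentric half is $[0,1]^n$. For $\iota\in\{0,1\}$ put $\Gamma_Q=\Gamma(v-t_Q-\iota\tau z)$ in generation $l$, and $\Gamma_Q=\Gamma(v-t_Q)$ in the earlier generations. Define
$$\Psi_\iota=\Gamma(v)+\sum_Q\chi_Q\,\omega_Q\,(\Gamma_Q-\Gamma_{Q'}),$$
where $Q$ runs over the generations $1,\dots,l$ and $Q'$ is its parent.

The shift between $\Gamma_Q$ and $\Gamma_{Q'}$ is $O(\varepsilon\sigma_j^\nu)$, which is $o(\sigma_j)$ by (11). With $\tilde\sigma=\min\{\sigma_j,\varepsilon\}$, the derivatives of order $i\ge0$ of a term of generation $j$ are $O(\kappa\varepsilon\sigma_j^\nu\tilde\sigma^{1-i})$. The terms of one generation have disjoint supports. So generation $j$ has $C^r$ norm $O(\sigma_j^\nu)$ if $\sigma_j>\varepsilon$, and $O((\rho/\sigma_j)^{r-1-\nu})$ otherwise. Hence $\|\Psi_\iota\|_{C^r}\lesssim1$.

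Where $\chi_Q\omega_Q\ne0$, the weight of the parent equals $1$. So $\Psi_\iota$ is everywhere a convex combination of the $\Gamma_Q$. For $x$ in a cube $Q$ of generation $l$ we get
$$\Psi_\iota=\Gamma_Q\ \text{ if }d_Q\le\rho,\qquad\Psi_\iota\ge\kappa\rho^2/4\ \text{ if }d_Q>\rho. \tag{12}$$
For the second assertion, note that an ancestor enters the combination only if $\omega<1$ for its child. We also obtain
$$\min_x\Psi_0(x,v)=\kappa\operatorname{dist}(v,\tau\mathbb Z)^2, \tag{13}$$
and this minimum is attained on a whole cube of generation $l$.

The function $\Psi_1$ ties $z$ to $v$ and leaves $n-1$ variables free. This allows an induction, which produces the binomial sum.

**Lemma 7** *Let $n\ge0$, $r>\max\{2,n+1\}$ and $0<\gamma<\gamma_n:=(1+ra)/(r-2)$, with $a=0$ for $n=0$. For small $\kappa$ there are $h\le\kappa^\gamma$ with $1/h\in\mathbb N$ and a smooth function $\Psi$ on $\mathbb R^n\times\mathbb R$ such that*
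$$\|\Psi\|_{C^r}\lesssim1,\qquad\Psi\ge\kappa\operatorname{dist}(v,h\mathbb Z)^2,$$
*and $\Psi(\cdot,v)$ has a zero in $[0,1]^n$ for each $v\in h\mathbb Z$.*

*Proof* For $n=0$ take $\Psi=\Gamma$ and $h=\varepsilon$. For $n\ge1$ let $\Psi'$ and $h'$ be given by the lemma for $n-1$, an exponent $\gamma'<\gamma_{n-1}$, and $\kappa'=\kappa\tau^2/\rho^r\approx\tau/\rho$. For $Q$ of generation $l$, let $\tilde\chi_Q\in[0,1]$ be supported in $Q$ and equal to $1$ on its concentric half. Put $h=\tau h'$ and
$$\Psi=2\Psi_1+2V,\qquad V=\rho^r\Big(1+\sum_Q\tilde\chi_Q\,(\Psi'(x',z)-1)\Big).$$
The $C^r$ norm is bounded. Outside the cubes, $V=\rho^r\ge\kappa h^2$. Inside them, $V\ge\kappa\operatorname{dist}(\tau z,h\mathbb Z)^2$, and (12) gives $\Psi_1\ge\kappa\operatorname{dist}(v-\tau z,h\mathbb Z)^2$. The lower bound follows.

Each $v\in h\mathbb Z$ equals $t_Q+\tau z$ modulo $\varepsilon$, for some $Q$ and some $z\in h'\mathbb Z\cap[0,1)$. A zero $x'$ of $\Psi'(\cdot,z)$ then gives a zero of $\Psi$.

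Finally, by (11), $h$ is bounded by a constant times a power of $\kappa$. As $K\to\infty$ and $\gamma'\to\gamma_{n-1}$, the exponent tends to
$$\frac{1+(r-1)b_1}{r-2}+b_1\gamma_{n-1}=\gamma_n.$$
The equality holds because the values of $a$ for $n$ and $n-1$ satisfy $a_n=b_1(1+a_{n-1})$. □

**Theorem 3** *In both assertions $\Phi$ can be taken with arbitrarily small $C^r$ norm and equal to zero for $x\notin B$.*

(a) *Let $r>n+1$ and $s>s_1$, or let $r\le n+1$ and $s>2$. There is $\Phi\in C^r$ such that $\{\varphi=\psi\}$ is null for every $\psi\in C^s$.*

(b) *Let $r>n+1$ and $s>s_2$. There are $\Phi\in C^r$, a point $x_*$ and a set $E\subseteq D$ of positive measure on which $\varphi=\Phi(x_*,\cdot)=0$, with the following property. For each $v_0\in E$ there are $x_i\to x_*$ and $t_i\to0^+$ with $\Phi(x_i,v_0+(t_i,0,\dots,0))\le-t_i^s$.*

*Proof* (a) Since $s_1\to2$ as $r$ decreases to $n+1$, the second case follows from the first. Choose $K$ so large that $\tau^{s-2}=o(\kappa)$, which (11) allows. Let $\chi\in[0,1]$ equal $1$ on $[0,1]^n$ and be supported in $(-1,2)^n$.

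Stage $i$ is the function $c_i\chi(x)(\Psi_0-\kappa_i\tau_i^2)$, built with $\kappa=\kappa_i$. Rescale stage $1$ in $x$ so that it fits into $B$. Place a rescaled copy of stage $i+1$ in every cube of the last generation of every copy of stage $i$. Let $\Phi$ be the sum.

Choose $c_i$ before $\kappa_i$, so small that the $C^r$ norms have a small sum and $c_i\le2^{-i}c_j\kappa_j\tau_j^2$ for $j<i$. Then choose $\kappa_i$ so that $c_i\kappa_i\tau_i^2\ge i\tau_i^s$ and $\tau_i\le2^{-i}\tau_{i-1}$. By (13), all stages attain their minima simultaneously on nested cubes. So
$$\varphi(v)=\text{const}+\sum_ic_i\kappa_i\operatorname{dist}(v,\tau_i\mathbb Z)^2.$$

Suppose that $\varphi=\psi\in C^s$ on a set of positive measure. Take a typical density point of it, and let $I_i$ be the interval of the grid $\tau_i\mathbb Z$ containing this point. By the Borel–Cantelli lemma, for large $i$ the earlier terms have no corner in $I_i$ and are quadratic there. The later terms and the Taylor remainder of $\psi$ are $o(c_i\kappa_i\tau_i^2)$.

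After rescaling, polynomials of bounded degree converge in measure on $[0,1]$ to $\operatorname{dist}(\cdot,\mathbb Z)^2$. This is impossible. For $p>1$ use Fubini's theorem.

(b) Choose $\gamma<\gamma_n$ with $2+1/\gamma<s$. Take disjoint cubes $B_i\subseteq B$, $i\ge2$, which converge to the center $x_*$ of $B$ and do not contain it. In $B_i$ place a copy, rescaled in $x$, of $c_i\chi(x)(\Psi-4^{-i-1}\kappa_ih_i^2)$, where $\Psi$ and $h_i$ come from Lemma 7 with $\kappa=\kappa_i$.

Choose the $c_i$ so that the norms have a small sum. Then choose $\kappa_i\to0$ so that $c_i4^{-i-1}\kappa_ih_i^2\ge h_i^s$. Let $\Phi$ be the sum.

The $i$th term is negative only if $\operatorname{dist}(v,h_i\mathbb Z)<2^{-i-1}h_i$. So $\varphi=0$ on a set $E$ of measure at least $1/2$. Each interval $(v_0,v_0+h_i]$ contains a point of $h_i\mathbb Z$, over which the $i$th term takes a value at most $-h_i^s$. □

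### 3.4 Lagrange multiplier forms

Let $\mathcal E$ be the set of values of the local Henig-properly efficient pairs of (P).

**Theorem 4** *Assume that (P) has $C^r$ data and linearly independent gradients of the active constraints, and that $r>n+1$, where $n=d-k+1$.*

(a) *For $2<s<s_1$, almost all of $\mathcal E$ is covered by countably many $C^s$ hypersurfaces.*

(b) *For $2<s<s_3$ and almost every $y_0\in\mathcal E$, each local Henig-properly efficient pair $(x_0,y_0)$ has a multiplier of order $s$. In particular (2) and (3) hold for all $m<s_3$, with one $\lambda$.*

(c) *For almost every $y_0\in\mathcal E$ on a given countable union of $C^r$ hypersurfaces, (b) holds with $s_2$ in place of $s_3$.*

(d) *For all $d\ge k\ge2$ and every $C$, there are unconstrained problems for which (a) fails with any given $s>s_1$, and others for which (b) and (c) fail with any given $s>s_2$. If instead $r\le n+1$, then (a) and (b) can fail for any given $s>2$.*

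*Proof* The functions $\varphi_i$ of Proposition 2 are Lipschitz, so their graphs over null sets are null. Their expansions agree almost everywhere on the sets $\{\varphi_i=\varphi_j\}$. Thus (a) and (b) follow from Theorems 1 and 2(b) and Propositions 1 and 2.

By Sard's theorem, the points where a $C^1$ hypersurface is tangent to $(0,1)$ project onto a null set of $v$. Elsewhere the hypersurface is locally a graph. So (c) follows from Theorem 2(a).

For (d) take $f(x,v)=(v,\Phi(x,v))$ with $\Phi$ from Theorem 3. We have $C\subseteq\{t\ge2c|v|\}$ for some $c>0$. If $\varphi$ has Lipschitz constant less than $c$, every contact point is Henig-properly efficient, with $H=\{t\ge c|v|\}$. Theorem 3(a) then contradicts (a).

Next apply Theorem 3(b) with an exponent $s'\in(s_2,s)$. If $r\le n+1$, first raise $r$ slightly above $n+1$, so that $s_2<s$. A multiplier of order $s$ at $(x_*,v_0)$ would give an expansion of order $s$ to the marginal function of a small box around this point. At a density point $v_0$ of $E$ this expansion would be zero. This contradicts the values $\Phi\le-t_i^{s'}$. The corresponding $y_0$ lie in the hyperplane $t=0$, so (c) fails as well as (b). □

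*Remark 1* In the last example the failure is visible in the variational sets. For an integer $m>s'$ and $u_1=(1,0,\dots,0)$, which is tangent to the hyperplane, one has $V^m(F_+,x_0,y_0,u_1,0,\dots,0)=Y$.

*Remark 2* Summing the relations $(r-2-n+j)b_j=(n-j+1)b_{j-1}$, with $b_0=1$, gives
$$(n+1+2na)-(1+ra)=2\sum_j(j-1)b_j.$$
The right side vanishes for $n=1$. It lies in $[0,2a^2]$ in general, because $b_{i+j}\le b_ib_j$. Hence $0\le s_2-s_3<2/r$. Since $(r-n)a>n$, also $s_3-2>(s_2-2)/2$. Whether Theorem 2(b) holds up to $s_2$ for $n\ge2$ remains open.

*Example 1* (a) For $d=k$ both problems are solved exactly:
$$s_1=1+\frac{(r-1)^2}{2r-3},\qquad s_2=s_3=\frac{r^2}{2r-2}.$$
For $m\ge3$, formula (3) holds at almost every value for $C^{2m-1}$ data, whereas for $C^{2m-2}$ data $V^m$ can be the whole space as in Remark 1.

(b) For $r=n+2$ one has $a=2^n-1$ and $s_1=2+n/(n^2+n+1)$. The best order of Taylor expansions lies between
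$$2+\frac{n}{n+1+2n(2^n-1)}\quad\text{and}\quad2+\frac{n}{1+(n+2)(2^n-1)}.$$
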